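\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\Wl}{W^{\mathrm{lin}}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\hs}[1]{\lVert #1\rVert_{\mathrm{HS}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Cyclic sweeps as asymptotically extremal adaptive probes\\ of isotropic random Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}
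\maketitle

\begin{abstract}
A variational eigensolver chooses each probe state in the light of the energies it has already seen. We ask how extreme an energy any such procedure can reach. For an isotropic Gaussian Hamiltonian in dimension \(d\), we prove that the optimal expected energy after \(N\) exact expectation values is \((\Lambda(N/2d)+o(1))\sqrt d\), uniformly in \(N\). The curve \(\Lambda\) is determined by the blow-up time of the delay equation \(1/G(t)+\int_{t-1}^tG=\lambda\). A cyclic sweep attains the curve, and no strategy exceeds it at leading order, even with arbitrary linear queries. Relative accuracy \(\varepsilon\) at the spectral edge, for \(d^{-1/30}\ll\varepsilon\ll1\), costs \((1+o(1))\pi d/\sqrt{2\varepsilon}\) queries, half the cost of the Lanczos method. A free warm start from the best of \(e^{o(d)}\) fixed states, such as a complete system of mutually unbiased bases, leaves the curve unchanged. The law extends to Gaussian ensembles that are nearly isotropic on low-rank observables, including sums of \(\nu\gg d\log^6d\) random Pauli strings with Gaussian coefficients.
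\end{abstract}

\section{Introduction}
\label{sec:introduction}

A pure state \(\psi\in\C^d\) probes a Hamiltonian \(H\) through the number \(X_\psi=\langle\psi|H|\psi\rangle\). Semre and Frankel \cite{SF} studied the largest of these numbers over a fixed list of states when \(H\) is an isotropic Gaussian traceless matrix. Using the correlation inequality of Nakamura and Tsuji \cite{NT}, they proved that a complete system of mutually unbiased bases (MUBs) is stochastically optimal among unions of \(d+1\) orthonormal bases. For arbitrary Gaussian vectors of a given length with equal variances, Mulgund \cite{Mulgund} has since shown that the regular simplex is extremal.

One motivation for the MUB comparison is the proposal to scan MUB states in order to initialize a variational algorithm \cite{AMM}. A fixed list of \(d(d+1)\) states, however, reaches an energy of at most about \(2\sqrt{\log d}\), while the spectral edge is at \(2\sqrt d\). The rest of the distance must be covered by the optimizer, and the fixed-list theorem says nothing about that stage, as its authors stress. Two questions remain. What is the best energy obtainable from \(N\) probes when each may depend on the previous answers? Does a good initial state change the answer?

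We settle both questions at leading order for the ensemble of \cite{SF} with exact expectation values. Define the adaptive width
\begin{equation}
  W(N)=\sup\ \E\max_{1\le i\le N}X_{\psi_i},
  \label{eq:width}
\end{equation}
where the supremum is over all adaptive rules for choosing \(\psi_1,\ldots,\psi_N\). Since \(H\) and \(-H\) have the same law, minimization is equivalent. For \(\lambda>0\), let \(G_\lambda\) solve
\begin{equation}
  \frac1{G(t)}+\int_{t-1}^tG(s)\dd s=\lambda\quad(t\ge0),
  \qquad G(t)=0\quad(t<0).
  \label{eq:delay}
\end{equation}
Let \(T(\lambda)\in(0,\infty]\) be its blow-up time, and put \(\Lambda(\alpha)=\inf\{\lambda>0:T(\lambda)>\alpha\}\). Theorem~\ref{thm:main} states that, uniformly in \(N\),
\begin{equation}
  \frac{W(N)}{\sqrt d}=\Lambda\Big(\frac N{2d}\Big)+O(d^{-1/30}).
  \label{eq:law}
\end{equation}
The same formula holds if the strategy may ask for \(\Tr(HA)\) for arbitrary Hermitian matrices \(A\) and may output a state it has never probed. The two ends of the curve are explicit:
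\begin{equation}
  \Lambda(\alpha)=\sqrt{2\alpha}\quad(\alpha\le1),
  \qquad
  \Lambda(\alpha)=2-\frac{\pi^2+o(1)}{4\alpha^2}\quad(\alpha\to\infty).
  \label{eq:ends}
\end{equation}
The probability of exceeding the curve by a fixed amount is exponentially small in \(d\). Hence a strategy that is told the best MUB state for free gains only \(o(\sqrt d)\).

The upper bound rests on a counting property of scalar queries. The output state splits into orthogonal pieces according to the time at which each piece was discovered. One query adds at most one real direction to what is known about the action of \(H\) on that state, and there are only \(2d\) real directions. We show that, in cumulative terms, each piece can therefore contribute no more than if it were used in exactly the \(2d\) queries that follow its discovery. In outline,
\begin{equation*}
  \begin{aligned}
    \text{one real number per query}&\longrightarrow\text{a window of \(2d\) queries},\\
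    \text{optimal use of the window}&\longrightarrow\text{the delay equation~\eqref{eq:delay}}.
  \end{aligned}
\end{equation*}
The matching strategy visits blocks of coordinates cyclically and probes each block against the pieces found during the preceding cycle.

Related lower bounds mostly concern matrix--vector products. Simchowitz, El Alaoui and Recht \cite{SER} obtained the order of the number of products needed to find a planted eigenvector. Chewi et al.\ \cite{Chewi} reduced adaptive products to block Krylov methods for rotation-invariant ensembles, and Zhang \cite{Zhang} found the best Rayleigh quotient attainable by a polynomial of given degree in a Gaussian orthogonal matrix. For scalar queries, Kacham and Woodruff \cite{KW} bounded the number of adaptive rounds needed to recover a planted matrix, and Dorn et al.\ \cite{Dorn} proved lower bounds for convex quadratic minimization from exact function values. None of these results determines the optimal energy for a given number of scalar queries. Equation~\eqref{eq:law} shows that it is not the Lanczos value.

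The proofs use the covariance of \(H\) only on observables of low rank. They therefore also cover some strongly anisotropic ensembles, a direction raised in \cite{SF}. In particular, the same curve governs a Gaussian combination of \(\nu\gg d\log^6d\) random Pauli strings. Local Hamiltonians, and circuits that apply \(e^{itH}\), are not covered.

Section~\ref{sec:setup} introduces the query model and the curve \(\Lambda\). Section~\ref{sec:extremality} proves the two bounds and draws their consequences. Section~\ref{sec:structured} treats anisotropic and sparse ensembles, and Section~\ref{sec:discussion} compares the result with Krylov methods. The large-budget expansion of \(\Lambda\) is proved in Appendix~\ref{app:asymptotics}.

\section{Adaptive probes and the induced Gaussian martingale}
\label{sec:setup}

\subsection{Linear queries and low-rank isotropy}

Hermitian matrices carry the inner product \(\Tr(AB)\). We write \(|u|\) for the norm of \(u\in\C^d\) and identify \(\C^d\) with \(\R^{2d}\) through \(\re u^\dagger v\). The letters \(c,C\) and the constants in \(O(\cdot)\) are positive and absolute unless stated otherwise.

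Let \(H\) be a centered Gaussian Hermitian matrix of known law, and set
\begin{equation*}
  \cC(Y,U)=\Cov\big(\Tr(HY),\Tr(HU)\big).
\end{equation*}
The \emph{isotropic} ensemble of \cite{SF} is the traceless Gaussian unitary ensemble, for which \(\cC(Y,Y)=\hs Y^2-(\Tr Y)^2/d\). More generally, we call \(H\)
\begin{align*}
  &\text{\emph{\(r\)-dominated} if}&\cC(Y,Y)&\le\hs Y^2,\\
  &\text{\emph{\((r,\delta)\)-isotropic} if}&\big|\cC(Y,Y)-\hs Y^2\big|&\le\delta\hs Y^2,
\end{align*}
in each case for all Hermitian \(Y\) of rank at most \(r\). The isotropic ensemble is \(r\)-dominated and \((r,r/d)\)-isotropic for every \(r\).

A \emph{linear strategy} with \(N\) queries chooses Hermitian matrices \(A_1,\ldots,A_N\) in turn, receives the exact values \(\Tr(HA_s)\), and outputs a unit vector \(\psi\). Each choice is a measurable function of the earlier answers and an independent random seed. Let \(\Wl(N)\) be the supremum of \(\E X_\psi\) over these strategies. A state probe is the query \(A=\psi\psi^\dagger\), so
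\begin{equation*}
  0\le W(N)\le\Wl(N),
\end{equation*}
and both functions are nondecreasing in \(N\).

If \(H\) is \(2\)-dominated, then \(\E(X_\psi-X_\phi)^2\le2(1-|\psi^\dagger\phi|^2)\le2|\psi-\phi|^2\). The Sudakov--Fernique inequality and Gaussian concentration \cite{BLM} give
\begin{equation}
  \E\lambda_{\max}(H)\le2\sqrt d,
  \qquad
  \Prob\big(\lambda_{\max}(H)>2\sqrt d+t\big)\le e^{-t^2/2}\quad(t\ge0).
  \label{eq:edge}
\end{equation}

\subsection{Strategies as matrix martingales}

The following orthogonalization is standard in adaptive sensing; see, for example, \cite{KW}. We call the queries \emph{nonredundant} if the matrix \((\cC(A_s,A_t))_{s,t}\) is invertible.

\begin{lemma}[Martingale representation]
\label{lem:martingale}
For every linear strategy with \(N\) queries there are a filtration \((\cF_s)\), \(\cF_{s-1}\)-measurable Hermitian matrices \(B_s\), and \(\cF_s\)-measurable standard normal variables \(g_s\) independent of \(\cF_{s-1}\), with the following properties. The output is \(\cF_N\)-measurable. Given \(\cF_N\), the matrix \(H\) is Gaussian with mean \(M=\sum_sg_sB_s\) and covariance at most \(\cC\). Simultaneously for all Hermitian \(Y\),
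\begin{equation}
  \sum_{s=1}^N\big(\Tr B_sY\big)^2\le\cC(Y,Y).
  \label{eq:bessel}
\end{equation}
If the queries are nonredundant and span \(\cU\), then the conditional variance of \(\Tr(HY)\) is \(\min_{U\in\cU}\cC(Y-U,Y-U)\), and the left side of Eq.~\eqref{eq:bessel} equals \(\max\{\cC(Y,U)^2:U\in\cU,\ \cC(U,U)=1\}\).
\end{lemma}

\begin{proof}
Write \(H=\mathcal T\Gamma\), with \(\mathcal T\) linear and \(\Gamma\) standard Gaussian in a space of dimension at least \(N\). The query \(A_s\) reveals \(\langle\Gamma,\mathcal T^*A_s\rangle\). Apply Gram--Schmidt to the vectors \(\mathcal T^*A_s\) as they arrive, obtaining orthonormal vectors \(f_s\). If a vector lies in the span of the earlier \(f\)'s, choose any new orthogonal direction. Put \(g_s=\langle\Gamma,f_s\rangle\) and \(B_s=\mathcal Tf_s\), and let \(\cF_s\) be generated by the seed and \(g_1,\ldots,g_s\).

By induction, given \(\cF_s\), the vector \(\Gamma-\sum_{i\le s}g_if_i\) is standard Gaussian on the orthogonal complement of \(f_1,\ldots,f_s\). This proves the distributional claims. Equation~\eqref{eq:bessel} is Bessel's inequality for \(\mathcal T^*Y\). In the nonredundant case the \(f_s\) span \(\mathcal T^*\cU\). The last two formulas are then the squared distance from \(\mathcal T^*Y\) to that span and the squared length of its projection.
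\end{proof}

\subsection{The limiting curve and its delay equation}

With \(\Phi(t)=\int_0^tG\), Eq.~\eqref{eq:delay} becomes \(\Phi'(t)=(\lambda-\Phi(t)+\Phi(t-1))^{-1}\). On successive unit intervals this is an ordinary differential equation. It therefore has a unique maximal solution \(G=G_\lambda\) that is positive and continuous on an interval \([0,T(\lambda))\), and \(G\) is unbounded if \(T(\lambda)<\infty\).

For \(0<t\ne1\) we have \(G'(t)=G(t)^2(G(t)-G(t-1))\). The last factor is positive on \([0,1)\). If it first became nonpositive at \(t_0\ge1\), then \(G\) would be strictly increasing on \([0,t_0]\), a contradiction. Thus \(G\) is increasing, and Eq.~\eqref{eq:delay} at time \(t+\eta\) gives
\begin{equation}
  G_\lambda(t)\le\lambda/\eta
  \qquad\text{if }0<\eta\le1\text{ and }t+\eta<T(\lambda).
  \label{eq:G-bound}
\end{equation}

The curve also has a variational description. A \emph{profile} on \([0,\alpha]\) is a probability measure \(\mu=p_0\delta_0+p(s)\dd s\) on that interval. Its energy is
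\begin{equation*}
  \mathcal E(\mu)=2\int_0^\alpha\sqrt{p(s)\,w(s)}\dd s,
  \qquad w(s)=\mu([s-1,s]).
\end{equation*}

\begin{lemma}[Duality and shape of the curve]
\label{lem:curve}
For \(\alpha>0\), \(\Lambda(\alpha)\) is the supremum of \(\mathcal E(\mu)\) over profiles on \([0,\alpha]\), and \(T(\lambda)>\alpha\) for every \(\lambda>\Lambda(\alpha)\). Moreover, \(\Lambda\le2\), Eq.~\eqref{eq:ends} holds, and
\begin{equation}
  0\le\Lambda(\alpha+\eta)-\Lambda(\alpha)\le2\sqrt\eta\qquad(\eta\ge0).
  \label{eq:holder}
\end{equation}
\end{lemma}

\begin{proof}
Let \(S(\alpha)\) denote the supremum; it is nondecreasing. Suppose that \(G\) is positive and continuous on \([0,\alpha]\), vanishes on the negative axis, and satisfies
\begin{equation}
  \frac1{G(t)}+\int_{t-1}^tG\le\lambda\qquad(0\le t\le\alpha).
  \label{eq:certificate}
\end{equation}
Put \(\gamma(s)=G(\alpha-s)\), so that \(\int_u^{u+1}\gamma\le\lambda-1/\gamma(u)\) for \(u\in[0,\alpha]\). For every profile,
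\begin{equation}
  \mathcal E(\mu)\le\int_0^\alpha\Big(\frac p\gamma+\gamma w\Big)
  =\int_0^\alpha\frac p\gamma+\int\mu(\mathrm du)\int_u^{u+1}\gamma
  \le\lambda-\frac{p_0}{G(\alpha)}.
  \label{eq:duality}
\end{equation}
Hence Eq.~\eqref{eq:certificate} implies \(S(\alpha)\le\lambda\). The choice \(G=1\) gives \(S\le2\).

Now take \(G=G_\lambda\) and \(\alpha<T(\lambda)\). Both inequalities in Eq.~\eqref{eq:duality} are equalities if \(p=\gamma^2w\), that is, if
\begin{equation*}
  p(s)=\gamma(s)^2\Big(p_0\mathbf 1_{\{s\le1\}}+\int_{\max(s-1,0)}^sp\Big).
\end{equation*}
This linear Volterra equation has a bounded nonnegative kernel. Its Neumann series gives a nonnegative solution with \(p_0>0\), which we normalize to total mass one. Therefore
\begin{equation*}
  \lambda-1/G_\lambda(\alpha)\le S(\alpha)\le\lambda\qquad(\alpha<T(\lambda)).
\end{equation*}
If \(T(\lambda)\) is finite, letting \(\alpha\uparrow T(\lambda)\) gives \(S(T(\lambda))\ge\lambda\). Thus \(T(\lambda)>\alpha\) implies \(S(\alpha)\le\lambda\), while \(T(\lambda)\le\alpha\) implies \(S(\alpha)\ge\lambda\). This proves the first sentence of the lemma.

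For Eq.~\eqref{eq:holder}, take a profile on \([0,\alpha+\eta]\). The last interval contributes at most \(2\int_\alpha^{\alpha+\eta}\sqrt p\le2\sqrt\eta\), and moving its mass to the atom does not decrease the rest of the integral. For \(t\le1\) and \(t<\lambda^2/2\), the solution of Eq.~\eqref{eq:delay} is \(G_\lambda(t)=(\lambda^2-2t)^{-1/2}\). This gives the first formula in Eq.~\eqref{eq:ends}. The second is proved in Appendix~\ref{app:asymptotics}.
\end{proof}

\section{Asymptotic extremality of cyclic sweeps}
\label{sec:extremality}

\subsection{A window inequality for scalar queries}

In this subsection \(H\) is \(2\)-dominated and a strategy with \(mn\) queries is fixed. Divide its queries into consecutive batches \(I_1,\ldots,I_m\) of size \(n\), and put
\begin{equation*}
  M_j=\sum_{s\in I_j}g_sB_s,\qquad V_j=\sum_{s\in I_j}B_s^2.
\end{equation*}
The strategy remains adaptive inside each batch. For a unit vector \(e\) and any vector \(z\), Eq.~\eqref{eq:bessel} with \(Y=(ez^\dagger+ze^\dagger)/2\) gives
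\begin{equation}
  \sum_s(\re e^\dagger B_sz)^2\le\hs Y^2\le\tfrac12\big(|z|^2+(\re e^\dagger z)^2\big).
  \label{eq:rank-two}
\end{equation}
The next lemma is a deterministic consequence of this inequality.

\begin{lemma}[Window inequality]
\label{lem:window}
Let \(0=P_0\le P_1\le\cdots\le P_m\) be orthogonal projections such that \(y^\dagger V_jy\le\sigma^2|y|^2\) whenever \(P_jy=0\). For a unit vector \(x\), put \(a_j=|(P_j-P_{j-1})x|\) and \(w_j=x^\dagger V_jx\). Then, for every \(k\le m\),
\begin{equation*}
  \Big(\sum_{j\le k}w_j\Big)^{1/2}
  \le\Big(\sum_{l\le k}a_l^2\min\Big\{d,\frac{(k-l+1)n}2\Big\}+\frac m2\Big)^{1/2}+m\sigma.
\end{equation*}
\end{lemma}

\begin{proof}
Let \(t=kn\). Choose an orthonormal basis \(e_0,\ldots,e_{2d-1}\) of \(\R^{2d}\) such that \(e_i\) is orthogonal to \(B_sx\) whenever \(t-i<s\le t\). Such a basis exists: if the vectors are chosen in decreasing order of \(i\), each is subject to at most \(2d-1\) linear conditions. Then
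\begin{equation}
  \sum_{j\le k}w_j=\sum_{s\le t}|B_sx|^2
  =\sum_{0\le i<\min(2d,t)}\ \sum_{s\le t-i}(\re e_i^\dagger B_sx)^2.
  \label{eq:flag}
\end{equation}
Let \(j(i)\) be the index of the batch containing \(t-i\). In the terms with index \(i\), split \(x=P_{j(i)}x+(I-P_{j(i)})x\). We estimate the two resulting double sums and combine them by Minkowski's inequality.

By Eq.~\eqref{eq:rank-two}, the first double sum is at most
\begin{equation*}
  \frac12\sum_i|P_{j(i)}x|^2+\frac12\sum_i(\re e_i^\dagger P_{j(i)}x)^2.
\end{equation*}
The number \(a_l^2\) contributes to \(|P_{j(i)}x|^2\) exactly when \(t-i>(l-1)n\), which holds for \(\min\{2d,(k-l+1)n\}\) values of \(i\). In the last sum, the indices with a common value of \(j(i)\) contribute at most one in total. This gives the expression under the square root.

For the second double sum, fix \(j\) and put \(y=(I-P_j)x\). The indices with \(j(i)=j\) contribute at most \(\sum_{l\le j}y^\dagger V_ly\le m\sigma^2\). The total is at most \(m^2\sigma^2\).
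\end{proof}

To compare \(M_j\) with \(V_j\), we use the method of mixtures for self-normalized martingales \cite{PLS}.

\begin{lemma}[Action of a batch on a known vector]
\label{lem:batch}
Let \(u\) be an \(\cF_{(j-1)n}\)-measurable unit vector, and let \(\ell,\varepsilon>0\). With probability at least \(1-2e^{-\ell}\),
\begin{equation*}
  u^\dagger M_ju\le\sqrt{2\ell},
  \qquad
  |M_ju|^2\le(1+\varepsilon)\big(u^\dagger V_ju+2\ell/\varepsilon\big).
\end{equation*}
\end{lemma}

\begin{proof}
For bounded predictable \(c_s\), the variable \(\exp\sum_{s\in I_j}(c_sg_s-c_s^2/2)\) has mean one. First take \(c_s=\sqrt{2\ell}\,u^\dagger B_su\). Then \(\sum c_s^2\le2\ell\) by Eq.~\eqref{eq:bessel}, and Markov's inequality shows that the first bound fails with probability at most \(e^{-\ell}\).

Next regard \(v_s=B_su\) and \(v=M_ju\) as real vectors, and put \(\Sigma=\sum_{s\in I_j}v_sv_s^{\mathsf T}\). Equation~\eqref{eq:rank-two} gives \(\Sigma\preceq I\), and \(\Tr\Sigma=u^\dagger V_ju\). Take \(c_s=\sqrt\varepsilon\,\zeta\cdot v_s\) and average over an independent standard Gaussian \(\zeta\in\R^{2d}\). The resulting variable has mean one and equals
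\begin{equation*}
  \det(I+\varepsilon\Sigma)^{-1/2}\exp\Big(\frac\varepsilon2v^{\mathsf T}(I+\varepsilon\Sigma)^{-1}v\Big)
  \ge\exp\Big(\frac{\varepsilon|v|^2}{2(1+\varepsilon)}-\frac\varepsilon2\Tr\Sigma\Big).
\end{equation*}
A second use of Markov's inequality completes the proof.
\end{proof}

\subsection{Upper bound for arbitrary strategies}

\begin{proposition}[Upper bound]
\label{prop:upper}
Let \(0<\varepsilon<1\) and \(d\ge C\varepsilon^{-30}\), and let \(H\) be \(r\)-dominated for some \(r\ge C\varepsilon^{-11}\). The output of every linear strategy with \(N\ge1\) queries satisfies
\begin{equation}
  \Prob\Big(X_\psi>\sqrt d\,\big(\Lambda(N/2d)+\varepsilon\big)\Big)\le e^{-c\varepsilon^{10}d}.
  \label{eq:tail}
\end{equation}
Moreover, \(\Wl(N)\le\sqrt d\,(\Lambda(N/2d)+C\varepsilon)\).
\end{proposition}

\begin{proof}
It suffices to prove Eq.~\eqref{eq:tail} with \(O(\varepsilon)\) in place of \(\varepsilon\) on the left, and then to rescale \(\varepsilon\). The bound on the expectation follows from Eq.~\eqref{eq:edge} and the Cauchy--Schwarz inequality on the exceptional event. If \(N>2d/\varepsilon\), then \(\Lambda(N/2d)\ge2-O(\varepsilon^2)\), and Eq.~\eqref{eq:edge} already proves the claim.

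Assume \(N\le2d/\varepsilon\), and set
\begin{equation*}
  n=\lceil\varepsilon^3d\rceil,\quad
  m=\lceil N/n\rceil\le3\varepsilon^{-4},\quad
  h=\frac n{2d}\le\varepsilon^3,\quad
  \alpha=mh,\quad
  r=\lceil\varepsilon^{-11}\rceil.
\end{equation*}
Add unused queries so that there are \(mn\) in all. Note that \(N/2d\le\alpha\le N/2d+h\).

\emph{Step 1: the directions discovered by each batch.}
Let \(D=\sum_sc_sB_s\) with real coefficients, and let \(Y\) be the part of \(D\) belonging to its \(r\) eigenvalues of largest modulus. By Eq.~\eqref{eq:bessel},
\begin{equation*}
  \hs Y^2=\Tr(DY)\le\Big(\sum_sc_s^2\Big)^{1/2}\hs Y.
\end{equation*}
Hence \(\Tr(PD^2)\le\sum_sc_s^2\) for every projection \(P\) of rank \(r\). Apply this to \(M_j\) and to each \(B_s\). On the event that \(\sum_{s\in I_j}g_s^2\le3n\) for all \(j\), the \(r\) largest eigenvalues of \(M_j^2+V_j\) have sum at most \(4n\). This event fails with probability at most \(me^{-n/3}\).

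Let \(Z_0=\{0\}\), and obtain \(Z_j\) from \(Z_{j-1}\) by adjoining \(r\) leading eigenvectors of \(M_j^2+V_j\). The space \(Z_j\) is \(\cF_{jn}\)-measurable and has dimension at most \(mr\). Let \(P_j\) project onto it. On the event above, \(M_j\) and \(V_j^{1/2}\) have operator norm at most \(2\sqrt n\), and
\begin{equation}
  |M_jy|^2+y^\dagger V_jy\le\sigma^2|y|^2\quad\text{if }P_jy=0,
  \qquad\sigma=2\sqrt{n/r}=O(\varepsilon^7\sqrt d).
  \label{eq:spectral-tail}
\end{equation}

The unit sphere of \(Z_{j-1}\) has an \(\cF_{(j-1)n}\)-measurable \(\varepsilon^4\)-net of size at most \((3\varepsilon^{-4})^{2mr}=e^{O(\varepsilon^{-16})}\). Apply Lemma~\ref{lem:batch} to its points with \(\ell=\varepsilon^{10}d\), and pass to the whole sphere using the operator-norm bounds. With probability at least \(1-e^{-c\varepsilon^{10}d}\), the preceding estimates hold and, for all \(j\) and all \(u\in Z_{j-1}\) with \(|u|\le1\),
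\begin{equation}
  u^\dagger M_ju\le C\varepsilon^5\sqrt d,
  \qquad
  |M_ju|\le(1+\varepsilon)|V_j^{1/2}u|+C\varepsilon^{9/2}\sqrt d.
  \label{eq:uniform}
\end{equation}
Steps 2 and 3 are deterministic on this event.

\emph{Step 2: only the coupling of new and old directions matters.}
Let \(x\) be any unit vector, and define \(a_j,w_j\) as in Lemma~\ref{lem:window}. Write \(x=u_j+x_j+y_j\), where \(u_j=P_{j-1}x\), \(x_j=(P_j-P_{j-1})x\), and \(y_j=(I-P_j)x\). Then
\begin{align*}
  x^\dagger M_jx
  &=u_j^\dagger M_ju_j+2\re x_j^\dagger M_ju_j+x_j^\dagger M_jx_j+\re(x+P_jx)^\dagger M_jy_j\\
  &\le C\varepsilon^5\sqrt d+2a_j|M_ju_j|+2\sqrt n\,a_j^2+2\sigma.
\end{align*}
Also \(|V_j^{1/2}u_j|\le\sqrt{w_j}+2\sqrt n\,a_j+\sigma\). Insert this in Eq.~\eqref{eq:uniform} and sum over \(j\), using \(\sum a_j^2\le1\) and \(\sum a_j\le\sqrt m\). We obtain
\begin{equation}
  \frac{x^\dagger Mx}{\sqrt d}\le2(1+\varepsilon)\sum_{j=1}^ma_j\sqrt{w_j/d}+O(\varepsilon).
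  \label{eq:reduction}
\end{equation}

\emph{Step 3: the delay equation supplies the weights.}
Since \(m\sigma=O(\varepsilon^3\sqrt d)\) and \(m/d=O(\varepsilon^3)\), squaring the window inequality gives
\begin{equation}
  \frac1d\sum_{j\le k}w_j\le\sum_{l\le k}a_l^2\min\{1,(k-l+1)h\}+O(\varepsilon^3)
  \qquad(k\le m).
  \label{eq:cumulative}
\end{equation}
Let \(\lambda=\Lambda(\alpha+\varepsilon^2)+\varepsilon\le3\) and \(G=G_\lambda\). By Lemma~\ref{lem:curve}, \(T(\lambda)>\alpha+\varepsilon^2\), so Eq.~\eqref{eq:G-bound} gives \(G(\alpha)\le3\varepsilon^{-2}\). The numbers \(\gamma_j=G(\alpha-jh)\) are positive and decreasing for \(j\le m\), and \(\gamma_{m+1}=0\).

Multiply Eq.~\eqref{eq:cumulative} by \(\gamma_k-\gamma_{k+1}\ge0\) and sum over \(k\). The left side becomes \(\sum_j\gamma_jw_j/d\), and the error is \(O(\varepsilon^3\gamma_1)=O(\varepsilon)\). The coefficient of \(a_l^2\) is the integral over \([(l-1)h,(l-1)h+1]\) of the step function that equals \(\gamma_j\) on \(((j-1)h,jh]\) and vanishes beyond \(\alpha\). This step function is at most \(G(\alpha-s)\). The coefficient is therefore at most
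\begin{equation*}
  hG(\alpha)+\int_{lh}^{lh+1}G(\alpha-s)\dd s
  =hG(\alpha)+\lambda-\frac1{\gamma_l}
  \le\lambda-\frac1{\gamma_l}+3\varepsilon.
\end{equation*}
It follows that
\begin{equation*}
  2\sum_ja_j\sqrt{w_j/d}
  \le\sum_j\Big(\frac{a_j^2}{\gamma_j}+\frac{\gamma_jw_j}d\Big)
  \le\lambda+O(\varepsilon).
\end{equation*}
By Eqs.~\eqref{eq:holder} and \eqref{eq:reduction}, \(\lambda_{\max}(M)\le\sqrt d\,(\Lambda(N/2d)+O(\varepsilon))\).

Finally, given \(\cF_{mn}\), the difference \(X_\psi-\psi^\dagger M\psi\) is centered normal with variance at most one. It exceeds \(\varepsilon\sqrt d\) with probability at most \(e^{-\varepsilon^2d/2}\).
\end{proof}

\subsection{The cyclic sweep}

The strategy combines two familiar ideas. As in Gauss--Seidel iteration \cite{Young}, each block update uses the most recent information. As in the spin-glass algorithms of Subag and Montanari \cite{Subag,Montanari}, the output is assembled from orthogonal increments.

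Fix integers \(L\ge2\) and \(J\ge1\), put \(b=\lfloor d/L\rfloor\), and assume \(b\ge J/L+1\). Choose mutually orthogonal subspaces \(E_0,\ldots,E_{L-1}\subset\C^d\) of dimension \(b\), with indices read modulo \(L\). Choose a unit vector \(\xi_0\in E_0\) and positive weights with \(a_0^2+\cdots+a_J^2=1\). Terms with negative indices are zero. For \(j=1,\ldots,J\), set
\begin{equation}
  \omega_j=\Big(\sum_{i=j-L+1}^{j-1}a_i^2\Big)^{1/2},\quad
  z_j=\frac1{\omega_j}\sum_{i=j-L+1}^{j-1}a_i\xi_i,\quad
  \varphi_j=\Pi_jHz_j,\quad
  \xi_j=\frac{\varphi_j}{|\varphi_j|}.
  \label{eq:sweep}
\end{equation}
Here \(\Pi_j\) projects onto \(E_j'=E_j\cap\{\xi_0,\ldots,\xi_{j-1}\}^\perp\), which has dimension \(b-\lfloor j/L\rfloor\). The \(\xi_j\) are orthonormal, and \(z_j\) is a unit vector orthogonal to \(E_j\). The output is \(x=\sum_{j=0}^Ja_j\xi_j\).

\begin{proposition}[Energy of the sweep]
\label{prop:sweep}
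With \(L,J,b\) as above, let \(H\) be \((2J+2,\delta)\)-isotropic with \(\delta\le1/2\). If \(N\ge J(2b+1)+1\), then
\begin{equation}
  W(N)\ge\sqrt{(1-\delta)\big(b-\tfrac JL-\tfrac12\big)}\,\Big(\sqrt L\,\Lambda(J/L)-4\Big)-2\delta\sqrt N.
  \label{eq:sweep-bound}
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the queries are orthogonal.}
We first treat the sweep as a linear strategy. Learning \(\varphi_j\) is the same as querying an orthonormal basis of the real space
\begin{equation*}
  \cN_j=\{ez_j^\dagger+z_je^\dagger:e\in E_j'\}.
\end{equation*}
The projection of \(H\) onto \(\cN_j\) is \(\varphi_jz_j^\dagger+z_j\varphi_j^\dagger\), whose norm is \(\sqrt2|\varphi_j|\). For \(i<j\), \(f\in E_i'\), and \(e\in E_j'\),
\begin{equation*}
  \Tr\big[(ez_j^\dagger+z_je^\dagger)(fz_i^\dagger+z_if^\dagger)\big]
  =2\re\big[(z_j^\dagger f)(z_i^\dagger e)+(z_j^\dagger z_i)(f^\dagger e)\big].
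\end{equation*}
We have \(z_i^\dagger e=0\) by the definition of \(E_j'\). If \(i\not\equiv j\pmod L\), then \(f^\dagger e=0\). Otherwise \(z_i\) and \(z_j\) involve disjoint sets of the \(\xi\)'s, so \(z_j^\dagger z_i=0\). The spaces \(\cN_j\) are thus mutually orthogonal.

Put \(\cU_j=\cN_1\oplus\cdots\oplus\cN_j\), and let \(R\) be the component of \(xx^\dagger\) orthogonal to \(\cU_J\). Since \(z_j^\dagger x=\omega_j\),
\begin{equation}
  X_x=2\sum_{j=1}^J|\varphi_j|\,a_j\omega_j+\Tr(HR).
  \label{eq:sweep-identity}
\end{equation}

\emph{Step 2: the expected energy.}
Matrices in \(\cU_j\) have rank at most \(2j\), and matrices in \(\cU_J+\R xx^\dagger\) have rank at most \(2J+1\). On each of these linear spaces, low-rank isotropy gives
\begin{equation}
  |\cC(Y,U)-\Tr(YU)|\le\delta\hs Y\hs U.
  \label{eq:bilinear}
\end{equation}
In particular, the queries are nonredundant. By Lemma~\ref{lem:martingale}, given the first \(j-1\) steps, the projection of \(H\) onto \(\cN_j\) is Gaussian with covariance at least \((1-\delta)I\). Hence \(\varphi_j\ne0\) almost surely, and the sweep is well defined.

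A standard Gaussian vector \(\zeta\in\R^k\) satisfies \(\E|\zeta+v|\ge\E|\zeta|\ge\sqrt{k-1}\) for every independent \(v\), by symmetry and the Gaussian Poincar\'e inequality. Consequently,
\begin{equation*}
  \E|\varphi_j|\ge\sqrt{(1-\delta)\big(b-\tfrac JL-\tfrac12\big)}.
\end{equation*}
Since \(R\perp\cU_J\) and \(\hs R\le1\), Lemma~\ref{lem:martingale} and Eq.~\eqref{eq:bilinear} give \(\sum_s(\Tr B_sR)^2\le\delta^2/(1-\delta)\). The conditional mean of \(\Tr(HR)\) is \(\sum_sg_s\Tr(B_sR)\), a sum of at most \(N\) terms. Thus \(|\E\Tr(HR)|\le2\delta\sqrt N\).

\emph{Step 3: the weights.}
Given a profile \(\mu\) on \([0,J/L]\), put \(a_0^2=p_0\) and \(a_j^2=\mu\big((\frac{j-1}L,\frac jL]\big)\). On the \(j\)th interval, \(w(s)\le\omega_j^2+a_j^2+a_{j-L}^2\), and the integral of \(\sqrt p\) is at most \(a_j/\sqrt L\). Therefore
\begin{equation*}
  \sqrt L\,\mathcal E(\mu)\le2\sum_{j=1}^Ja_j(\omega_j+a_j+a_{j-L})\le2\sum_{j=1}^Ja_j\omega_j+4.
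\end{equation*}
By Lemma~\ref{lem:curve} and continuity, the supremum of \(2\sum a_j\omega_j\) over positive weights is at least \(\sqrt L\,\Lambda(J/L)-4\). Together with Eq.~\eqref{eq:sweep-identity}, this shows that the supremum of \(\E X_x\) is at least the right side of Eq.~\eqref{eq:sweep-bound}.

\emph{Step 4: implementation by state probes.}
Fix \(\tau>0\) and a real orthonormal basis of each block. At step \(j\), probe \(z_j\) and the \(2b\) states \(\psi_e=(z_j+\tau e)/\sqrt{1+\tau^2}\), where \(e\) runs through the basis of \(E_j\). Then
\begin{equation*}
  \frac{(1+\tau^2)X_{\psi_e}-X_{z_j}}{2\tau}=\re e^\dagger Hz_j+\frac\tau2X_e.
\end{equation*}
Run the sweep with these numbers in place of the coordinates of \(Hz_j\), choosing any unit vector \(\xi_j\in E_j'\) if the estimate of \(\varphi_j\) vanishes. Probe the output \(x_\tau\) last. This takes \(J(2b+1)+1\) probes. For almost every \(H\) all the exact \(\varphi_j\) are nonzero, so induction on \(j\) shows that \(x_\tau\to x\) as \(\tau\to0\). Dominated convergence gives \(W(N)\ge\lim_{\tau\to0}\E X_{x_\tau}=\E X_x\).
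\end{proof}

\subsection{Energy--query theorem}

\begin{theorem}[Optimal adaptive energy]
\label{thm:main}
Let \(H\) be the isotropic Gaussian traceless Hamiltonian in dimension \(d\ge2\), and let all queries be answered exactly. For every \(N\ge1\),
\begin{equation}
  \Lambda\Big(\frac N{2d}\Big)-Cd^{-1/5}
  \le\frac{W(N)}{\sqrt d}\le\frac{\Wl(N)}{\sqrt d}
  \le\Lambda\Big(\frac N{2d}\Big)+Cd^{-1/30}.
  \label{eq:main}
\end{equation}
For \(N\le2d\), one also has
\begin{equation}
  \sqrt N-CN^{3/10}\le W(N)\le\Wl(N)\le\sqrt N.
  \label{eq:small}
\end{equation}
Every linear strategy satisfies the tail bound~\eqref{eq:tail} for \(Cd^{-1/30}\le\varepsilon<1\).
\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:edge}, bounded values of \(d\) are absorbed into the constants in Eq.~\eqref{eq:main}. The upper bound and the tail bound follow from Proposition~\ref{prop:upper}.

For the lower bound, first suppose that \(\alpha=N/2d\le d^{1/10}\). Take \(L=\lfloor\sqrt d\rfloor\) and \(J=\lfloor(N-1)/(2b+1)\rfloor\). If \(J=0\), then \(\Lambda(\alpha)=O(d^{-1/4})\) and there is nothing to prove. Otherwise apply Proposition~\ref{prop:sweep} with \(\delta=(2J+2)/d\). We have
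\begin{equation*}
  \delta=O(d^{-2/5}),\qquad
  J/L=\alpha+O(d^{-2/5}),\qquad
  L\big(b-\tfrac JL-\tfrac12\big)=d\big(1-O(d^{-2/5})\big).
\end{equation*}
Equations~\eqref{eq:sweep-bound} and \eqref{eq:holder} give the claim. Larger budgets follow by monotonicity, since \(2-\Lambda(d^{1/10}/2)=O(d^{-1/5})\).

This argument used only that \(H\) is \((r,r/d)\)-isotropic for every \(r\). If \(N\le2d\), the compression of \(H\) to a fixed subspace of dimension \(d'=\lceil N/2\rceil\) has the same property with \(d'\) in place of \(d\). Since \(\sqrt{d'}\Lambda(N/2d')=\sqrt N\), the lower bound in Eq.~\eqref{eq:small} follows. For the upper bound, Eq.~\eqref{eq:bessel} gives \(\psi^\dagger M\psi\le(\sum_sg_s^2)^{1/2}\), whose mean is at most \(\sqrt N\).
\end{proof}

\subsection{Cost of accuracy, MUB scans, and warm starts}

In the next three corollaries \(H\) is isotropic and queries are exact.

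\begin{corollary}[Sharp cost of approaching the edge]
\label{cor:cost}
Let \(d\to\infty\) and \(\varepsilon\to0\), with \(\varepsilon d^{1/30}\to\infty\). The least \(N\) for which \(W(N)\ge2(1-\varepsilon)\sqrt d\) is
\begin{equation*}
  (1+o(1))\,\frac{\pi d}{\sqrt{2\varepsilon}}.
\end{equation*}
The same holds for \(\Wl\).
\end{corollary}

\begin{proof}
Fix \(\kappa>0\) and take \(N=\lfloor\kappa\pi d/\sqrt{2\varepsilon}\rfloor\). By Eqs.~\eqref{eq:ends} and \eqref{eq:main}, both widths equal \(2\sqrt d\,(1-(1+o(1))\varepsilon/\kappa^2)\). Compare \(\kappa<1\) with \(\kappa>1\) and use monotonicity.
\end{proof}

\begin{corollary}[Logarithmically many probes outperform a full scan]
\label{cor:scan}
Fix \(\eta>0\). For all large \(d\), the adaptive width \(W(\lceil(4+\eta)\log d\rceil)\) exceeds the expected maximum over every fixed list of \(d(d+1)\) states, including any complete MUB system.
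\end{corollary}

\begin{proof}
The Gaussian maximal inequality bounds the expected maximum over the list by \(\sqrt{2\log(d(d+1))}\). Apply Eq.~\eqref{eq:small}.
\end{proof}

\begin{corollary}[Warm starts do not move the curve]
\label{cor:warm}
Suppose that a linear strategy with \(N\) queries first receives, at no cost, an arbitrary measurable function of \(H\) taking at most \(K\) values. For \(Cd^{-1/30}\le\varepsilon<1\), its output satisfies
\begin{equation*}
  \Prob\Big(X_\psi>\sqrt d\,\big(\Lambda(N/2d)+\varepsilon\big)\Big)\le Ke^{-c\varepsilon^{10}d}.
\end{equation*}
In particular, this probability tends to zero for every fixed \(\varepsilon\) if the strategy is told the best state in a fixed pool of size \(e^{o(d)}\).
\end{corollary}

\begin{proof}
Each possible value of the function defines an ordinary strategy. Apply Eq.~\eqref{eq:tail} to these \(K\) strategies and take a union bound.
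\end{proof}

The pool may be a complete MUB system or the set of all stabilizer states. For \(q\) qubits, it may even contain every state prepared by \(\operatorname{poly}(q)\) gates from a fixed finite gate set.

\subsection{Scope of the theorem}

The upper bound applies to every procedure that learns about \(H\) only through expectation values. This includes a variational eigensolver \cite{Peruzzo} with any classical optimizer and any ansatz that does not itself involve \(H\). It remains valid if independent noise is added to the answers, because a strategy can simulate that noise. It does not apply to QAOA, phase estimation, or measurements in the eigenbasis of \(H\), all of which depend nonlinearly on \(H\).

The lower bound uses exact values and unrestricted probe states. We make no claim about shot noise or circuit depth. The optimality of the sweep is asymptotic, and Corollary~\ref{cor:warm} leaves room for gains of order \(o(\sqrt d)\). The error exponents have not been optimized, and Corollary~\ref{cor:cost} does not reach the scale \(\varepsilon\asymp d^{-2/3}\) of edge fluctuations.

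\section{Extension to structured quantum Hamiltonians}
\label{sec:structured}

\subsection{Low-rank isotropy determines the curve}

\begin{theorem}[Universality]
\label{thm:universal}
For every \(\eta>0\) there are \(r\), \(\delta>0\), and \(d_0\) with the following property. If \(d\ge d_0\) and the centered Gaussian Hamiltonian \(H\) is \((r,\delta)\)-isotropic, then for every \(N\ge1\),
\begin{equation*}
  \Lambda\Big(\frac N{2d}\Big)-\eta\le\frac{W(N)}{\sqrt d}\le\frac{\Wl(N)}{\sqrt d}\le\Lambda\Big(\frac N{2d}\Big)+\eta.
\end{equation*}
\end{theorem}

\begin{proof}
The matrix \(H/\sqrt{1+\delta}\) is \(r\)-dominated. Proposition~\ref{prop:upper} gives the upper bound when \(r,d\) are large and \(\delta\) is small.

For the lower bound, choose an integer \(\alpha_0\) with \(\Lambda(\alpha_0)\ge2-\eta/2\). By monotonicity it suffices to treat \(\alpha=N/2d\le\alpha_0\) with error \(\eta/2\). Fix \(L\), and let \(J=\lfloor(N-1)/(2b+1)\rfloor\). For large \(d\), we have \(\alpha-2/L\le J/L\le2\alpha_0\). If \(r\ge4\alpha_0L+2\), Proposition~\ref{prop:sweep} and Eq.~\eqref{eq:holder} give
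\begin{equation*}
  \frac{W(N)}{\sqrt d}\ge\Lambda(\alpha)-O(L^{-1/2})-O(\delta\sqrt{\alpha_0})-o(1),
\end{equation*}
uniformly in \(\alpha\le\alpha_0\). When \(J=0\) the same bound follows from \(W\ge0\). Choose \(L\), then \(r\) and \(\delta\), and finally \(d_0\).
\end{proof}

\subsection{Sparse random Pauli Hamiltonians}

Let \(d=2^q\), and draw \(S_1,\ldots,S_\nu\) independently and uniformly from the \(d^2\) Pauli strings. The strings are known to the strategy. Consider
\begin{equation}
  H=\sqrt{\frac d\nu}\,\sum_{k=1}^\nu\zeta_kS_k,
  \label{eq:pauli}
\end{equation}
with independent standard normal coefficients \(\zeta_k\). Given the strings, the covariance is \(\cC(Y,Y)=\frac d\nu\sum_k(\Tr S_kY)^2\). If \(\nu=o(d^2)\), it is supported on a vanishing fraction of the directions in operator space.

We use Liu's restricted isometry theorem \cite[Theorem~2.1]{Liu}. It states that, for fixed \(\delta\in(0,1)\) and \(\nu=Ard\log^6d\) with \(A\) sufficiently large in terms of \(\delta\),
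\begin{equation*}
  (1-\delta)\hs Y\le\Big(\frac d\nu\sum_{k=1}^\nu|\Tr S_kY|^2\Big)^{1/2}\le(1+\delta)\hs Y
\end{equation*}
holds for all \(Y\) of rank at most \(r\), except with probability exponentially small in \(\delta^2A\).

\begin{corollary}[The law for sparse ensembles]
\label{cor:pauli}
Let \(d=2^q\to\infty\) and \(\nu/(d\log^6d)\to\infty\). For the ensemble~\eqref{eq:pauli}, with widths computed conditionally on the strings,
\begin{equation*}
  \sup_{N\ge1}\Big|\frac{W(N)}{\sqrt d}-\Lambda\Big(\frac N{2d}\Big)\Big|\longrightarrow0
\end{equation*}
in probability over the strings. The same holds for \(\Wl\).
\end{corollary}

\begin{proof}
For every fixed \(r\) and \(\delta\), Liu's theorem shows that the ensemble is \((r,3\delta)\)-isotropic with probability tending to one. Apply Theorem~\ref{thm:universal}.
\end{proof}

For linear queries, the condition on \(\nu\) is necessary up to the logarithmic factor. Indeed, suppose that \(\nu=o(d)\). With probability tending to one, no string is the identity, so \(H\) is traceless. Since \(\nu\) queries determine \(H\), symmetry gives
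\begin{equation*}
  2\Wl(\nu)=\E\big[\lambda_{\max}(H)-\lambda_{\min}(H)\big]\ge\E\hs H/\sqrt d\ge c\sqrt d,
\end{equation*}
whereas \(\Lambda(\nu/2d)\to0\).

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with the Lanczos method}

One matrix--vector product costs \((2+o(1))d\) real queries. In the Lanczos basis, the isotropic Hamiltonian is tridiagonal. Its leading off-diagonal entries are \((1+o(1))\sqrt d\), and its diagonal entries are of order one \cite{DE}. A fixed number \(k\) of Lanczos steps therefore yields normalized energy \(2\cos(\pi/(k+2))\). For the cost of one product this is \(1\), against \(\Lambda(1)=\sqrt2\). For large \(k\), the Lanczos deficit is \((\pi^2+o(1))/k^2\), four times the deficit in Eq.~\eqref{eq:ends}. The sweep thus needs asymptotically half as many queries for the same accuracy.

A factor of two also separates the Gauss--Seidel and Jacobi rates for consistently ordered linear systems \cite{Young}. In the present problem, Proposition~\ref{prop:upper} shows that no further leading-order gain is available from any use of scalar adaptivity.

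\subsection{The delay equation and the spectral edge}

Replacing the integral in Eq.~\eqref{eq:delay} by \(G(t)\) gives \(1/G+G=\lambda\), the equation for the Stieltjes transform of the semicircle law. It has a positive solution exactly when \(\lambda\ge2\), which is the scalar case of Lehner's variational formula for the edge \cite{Lehner}. Equation~\eqref{eq:delay} gives a meaning to the values \(0<\lambda<2\) as well. For these a positive solution exists for a finite time, and that time measures the budget, in units of \(2d\) queries, at which energy \(\lambda\sqrt d\) can be reached.

\section{Conclusion}

For an isotropic Gaussian Hamiltonian probed through exact expectation values, the optimal energy at every budget is given at leading order by a single curve. The window inequality bounds all adaptive linear strategies by that curve, and a cyclic sweep of state probes attains it. Initialization from a complete MUB system, or from any pool of \(e^{o(d)}\) states, does not change it. The curve persists under any Gaussian anisotropy that low-rank observables cannot detect. The corresponding laws with shot noise, and for ensembles with a nontrivial variance profile, are not determined here.

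\appendix

\section{The curve at large budgets}
\label{app:asymptotics}

We prove the second formula in Eq.~\eqref{eq:ends}, using the variational description and Eq.~\eqref{eq:duality}.

For the upper bound, fix \(\kappa\in(0,1)\), let \(\theta=\kappa\pi/\alpha\), and put
\begin{equation*}
  u(t)=\frac\theta2\tan\big(\theta(t-\alpha/2)\big),\qquad-1\le t\le\alpha.
\end{equation*}
For large \(\alpha\), and with constants depending on \(\kappa\), we have \(u=O(\theta)\), \(u'=\theta^2/2+2u^2\), and \(u''=O(\theta^3)\). Let \(G=1+u\) on \([0,\alpha]\) and \(G=0\) on the negative axis. Since \(1+u>0\) on \([-1,\alpha]\),
\begin{equation*}
  \frac1{G(t)}+\int_{t-1}^tG
  \le(1-u+u^2)+\Big(1+u-\frac{u'}2\Big)+O(\theta^3)
  =2-\frac{\theta^2}4+O(\theta^3).
\end{equation*}
Thus Eq.~\eqref{eq:certificate} holds with this value of \(\lambda\). Letting \(\alpha\to\infty\) and then \(\kappa\uparrow1\) gives \(\liminf\alpha^2(2-\Lambda(\alpha))\ge\pi^2/4\).

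For the lower bound, let \(f(x)=\sqrt2\sin\pi x\) on \([0,1]\) and \(f=0\) elsewhere. Put \(\beta=\alpha-1\ge1\), \(p_0=0\), and \(p(s)=\beta^{-1}f(s/\beta)^2\). Both \(p\) and \(w\) are supported in \([0,\alpha]\) and have integral one. Hence
\begin{equation*}
  \mathcal E(\mu)=2-\int(\sqrt p-\sqrt w)^2=2-\frac1{\beta^2}\int_0^2D_\beta(x)^2\dd x,
\end{equation*}
where
\begin{equation*}
  D_\beta(x)=\beta\Big[f(x)-\Big(\int_0^1f(x-y/\beta)^2\dd y\Big)^{1/2}\Big].
\end{equation*}
The functions \(D_\beta\) are bounded by the Lipschitz constant of \(f\). They converge to \(f'/2\) on \((0,1)\) and to zero on \((1,2]\). Since \(\int_0^1f'^2=\pi^2\), dominated convergence gives \(\limsup\alpha^2(2-\Lambda(\alpha))\le\pi^2/4\).

\begin{thebibliography}{99}

\bibitem{SF} E. Semre and S. Frankel, Mutually unbiased bases as extremal probes of isotropic random Hamiltonians, arXiv:2605.16060 (2026).

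\bibitem{NT} S. Nakamura and H. Tsuji, The Gaussian correlation inequality for centered convex sets and the case of equality, arXiv:2504.04337 (2025).

\bibitem{Mulgund} A. Mulgund, Stochastic domination of Gaussian maxima by the regular simplex, arXiv:2609.28452 (2026).

\bibitem{AMM} I. Alfassi, D. Meirom and T. Mor, Discretized quantum exhaustive search for variational quantum algorithms, arXiv:2407.17659 (2024).

\bibitem{SER} M. Simchowitz, A. El Alaoui and B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, arXiv:1804.01221 (2018).

\bibitem{Chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, Query lower bounds for log-concave sampling, arXiv:2304.02599 (2023).

\bibitem{Zhang} Y. Zhang, Eigenvalue and eigenvector approximation for random matrices using low-degree polynomials, arXiv:2609.28781 (2026).

\bibitem{KW} P. Kacham and D. P. Woodruff, Lower bounds on adaptive sensing for matrix recovery, arXiv:2311.17281 (2023).

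\bibitem{Dorn} Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa and A. Gasnikov, Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems, arXiv:2610.00345 (2026).

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}, Oxford University Press, 2013.

\bibitem{PLS} V. H. de la Pe\~na, T. L. Lai and Q.-M. Shao, \emph{Self-Normalized Processes}, Springer, 2009.

\bibitem{Young} D. Young, Iterative methods for solving partial difference equations of elliptic type, \emph{Trans. Amer. Math. Soc.} 76 (1954), 92--111.

\bibitem{Subag} E. Subag, Following the ground states of full-RSB spherical spin glasses, \emph{Comm. Pure Appl. Math.} 74 (2021), 1021--1044.

\bibitem{Montanari} A. Montanari, Optimization of the Sherrington--Kirkpatrick Hamiltonian, \emph{Proc. 60th IEEE Symposium on Foundations of Computer Science}, 2019.

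\bibitem{Peruzzo} A. Peruzzo et al., A variational eigenvalue solver on a photonic quantum processor, \emph{Nature Communications} 5 (2014), 4213.

\bibitem{Liu} Y.-K. Liu, Universal low-rank matrix recovery from Pauli measurements, \emph{Advances in Neural Information Processing Systems} 24 (2011); arXiv:1103.2816.

\bibitem{DE} I. Dumitriu and A. Edelman, Matrix models for beta ensembles, \emph{J. Math. Phys.} 43 (2002), 5830--5847.

\bibitem{Lehner} F. Lehner, Computing norms of free operators with matrix coefficients, \emph{Amer. J. Math.} 121 (1999), 453--486.

\end{thebibliography}

\end{document}
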